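# Sharp Limits on Last-Iterate Convergence via Adaptive Reward Transformation in Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reward Transformation (RT) framework obtains last-iterate convergence for regret matching by pulling play toward a reference strategy. Its guarantee assumes that each regularized problem is solved exactly before the reference changes. Ren et al. (2025) change the reference within a bounded number of iterations, adapt the regularization weight, and report linear convergence. We determine how far such adaptation can go in two-player zero-sum matrix games, when regrets are carried over and the parameters are fixed before the game is known.

For Regret Matching+ there are two sharp exponents. With simultaneous updates and bounded weights, every rule whose reference is $O(t^{1/4})$ iterations old at time $t$ fails on a $4\times4$ game, even in the best iterate. Under any cap on the age that grows faster than $t^{1/4}$, a deterministic choice of references gives square-summable exploitability in every matrix game. The exploitability-driven weight rule of Ren et al. needs much more time. It converges in every matrix game if each reference is kept for $\omega(t^{1/2})$ iterations. It fails on a $3\times3$ game under any nondecreasing schedule that keeps references for at least two but $o(t^{1/2})$ iterations. All results except the first also hold with alternating updates.

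## 1 Introduction

Regret Matching (RM) (Hart and Mas-Colell, 2000), RM+ (Tammelin, 2014) and Discounted RM (DRM) (Brown and Sandholm, 2019) underlie the standard solvers for two-player zero-sum games. They need no step size. Their guarantees, however, concern the average strategy, and the current strategy may cycle.

The RT framework (Perolat et al., 2021; Meng et al., 2023) adds a penalty for leaving a reference strategy and replaces the reference from time to time. If every regularized problem is solved exactly, the references follow the proximal point method and converge to a Nash equilibrium (NE). In practice each problem receives finitely many iterations, and performance depends strongly on that number and on the weight of the penalty.

Ren et al. (2025) address this sensitivity with three adaptive devices: selecting references by exploitability, raising the weight when exploitability falls, and discounting regrets. Their convergence theorem still assumes exact solutions, whereas their algorithm keeps each reference for a bounded time. This leaves open how long a reference must be kept, and how much adaptation can shorten that time.

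In this work we answer both questions at the level of exponents for RM+ in matrix games. Our contributions are as follows:

- **A lower bound for every adaptive rule.** With simultaneous updates, exploitability in one $4\times4$ game never falls below $1/2$ if the weight $\mu_t$ and the age $k_t$ of the reference satisfy $\mu_tk_t^2\le c\sqrt t$ for a small constant $c$ (Theorem 2). For every weight and interval, Algorithm 1 of Ren et al., with the simultaneous updates of its pseudocode, fails on a multiple of this game (Corollary 3).
- **A matching rule.** For any cap on $k_t$ that grows faster than $t^{1/4}$ and any fixed weight, a deterministic choice of references makes exploitability square-summable in every matrix game (Theorem 6).
- **A replacement for exact solutions.** If each reference is kept for $\omega(t^{1/2})$ iterations, the usual scheme converges in every matrix game. The weight for each reference may be chosen freely in a fixed positive range (Theorem 4).
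- **A matching lower bound for the adaptive weight.** Raising the weight when exploitability falls can sustain a cycle. With this rule, every nondecreasing schedule of intervals of length at least two and $o(t^{1/2})$ fails on some $3\times3$ game, with or without alternation (Theorem 7).

A matrix game is an extensive-form game with one information set per player, so both lower bounds also apply to RT counterfactual regret minimization.

Section 2 reviews related work, and Section 3 defines the dynamics. Section 4 gives the two results that hold regardless of the adaptive rule. Section 5 shows that both exponents are sharp, and Section 6 concludes. Longer proofs are in the appendices.

## 2 Related Work

### 2.1 Last-Iterate Behavior of Regret Matching

Regularized learning in zero-sum games with an interior equilibrium conserves an energy in continuous time (Mertikopoulos et al., 2018), and simultaneous discrete steps push it outward (Bailey and Piliouras, 2018). Our lower bounds build on this picture.

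Lee et al. (2021) showed that RM+ diverges in rock-paper-scissors. Nguyen et al. (2026, Theorem 7.1) add a dominated fourth action to that game, so that a simultaneous predictive variant diverges from the uniform start. We borrow their device. The use of a very bad action to inflate regrets appears in Brown and Sandholm (2019). None of these examples involves an RT term.

Positive results are known for extragradient, smoothed and scale-invariant variants of RM+ (Cai et al., 2023; Li and Huang, 2026). These variants change the regret update, which we leave intact.

### 2.2 Moving Reference Strategies

Moving references have been combined with follow-the-regularized-leader and mirror descent by Perolat et al. (2021), Sokota et al. (2023) and Abe et al. (2024). Abe et al. prove rates with finite intervals and prescribed step sizes. Regret matching differs in that its effective step size is the inverse of the regret norm, which the trajectory itself determines.

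Meng et al. (2023) prove convergence of RM+ and CFR+ on a fixed regularized problem, and Ren et al. (2025) build on that analysis. Both pass to the original game through exact solutions of the regularized problems. We know of no earlier threshold for the age of the reference.

## 3 Preliminaries

### 3.1 Basic Notation

Player 1 maximizes $\sigma_1^\top U\sigma_2$ and player 2 minimizes it. The set of mixed profiles is $\Sigma$, the set of equilibria is $\Sigma^*$, and $\|\cdot\|$ is the Euclidean norm. Exploitability is
$$\epsilon(\sigma)=\max_a(U\sigma_2)_a-\min_b(U^\top\sigma_1)_b .$$
Convergence means $\epsilon(\sigma^t)\to0$.

We use the standard error bound (Gilpin et al., 2012; Wei et al., 2021): for each $U$ there is a constant $C$ such that $\operatorname{dist}(\sigma,\Sigma^*)\le C\epsilon(\sigma)$ for all $\sigma\in\Sigma$. In proofs, $C$ denotes a constant that does not depend on time and may change between occurrences.

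### 3.2 Regret Matching with Reward Transformation

At iteration $t$, a rule chooses a weight $\mu_t\ge0$ and a reference $\sigma^{t-k_t}$, where $0\le k_t<t$. We call $k_t$ the *age* of the reference. Both choices are common to the two players and may depend on the game and the whole history.

With *simultaneous* updates, the transformed utilities are
$$v_1^t=U\sigma_2^t-\mu_t(\sigma_1^t-\sigma_1^{t-k_t}),\qquad v_2^t=-U^\top\sigma_1^t-\mu_t(\sigma_2^t-\sigma_2^{t-k_t}).$$
With *alternating* updates, $U^\top\sigma_1^{t+1}$ replaces $U^\top\sigma_1^t$. Starting from $R_i^1=0$, each player sets
$$r_i^t=v_i^t-\langle v_i^t,\sigma_i^t\rangle\mathbf 1,\qquad R_i^{t+1}=a_t[R_i^t+r_i^t]_+-b_t[-R_i^t-r_i^t]_+ .$$
The strategy $\sigma_i^t$ is proportional to $[R_i^t]_+$, and is uniform if that vector vanishes.

RM has $a_t=b_t=1$, and RM+ has $a_t=1$, $b_t=0$. DRM has $a_t=t^\alpha/(t^\alpha+1)$ and $b_t=t^\beta/(t^\beta+1)$. The resulting algorithms are RTRM, RTRM+ and RTDRM. As in Algorithm 1 of Ren et al., regrets are never reset. Multiplying $U$ and all weights by the same positive number does not change the strategies.

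For RM+, put $\rho_i^t=\|R_i^t\|$ and $\rho^t=\rho_1^t+\rho_2^t$. The following facts are standard. Part (b) quantifies the improvement property of Burch et al. (2019); see also Dewasurendra and Jayawardhana (2026).

**Lemma 1.** *Consider one RM+ step of a player with $m$ actions, with primes marking the new values.*

*(a) $\|R'-R\|^2\le\rho'^2-\rho^2\le\|r\|^2$ and $0\le\max_ar_a\le\|R'-R\|$.*

*(b) $\rho'(\rho'-\rho)\le\langle r,R'-R\rangle=\|R'\|_1\langle v,\sigma'-\sigma\rangle\le\rho'^2-\rho^2$. The last bound is an equality if $R'=R+r$.*

*(c) Any nonzero $X,Y\in\mathbb R_+^m$ satisfy $\big\|X/\|X\|_1-Y/\|Y\|_1\big\|\le2\sqrt m\,\|X-Y\|/\|X\|$.*

*Proof.* We have $\langle R,r\rangle=0$, $R'\ge R+r$ and $\langle R',R+r\rangle=\rho'^2$. Hence $\rho^2\le\langle R,R'\rangle\le\rho\rho'$ and $\langle r,R'\rangle=\rho'^2-\langle R,R'\rangle$. These relations, with $\rho'\le\|R+r\|$ and the fact that positive regrets are never clipped, give (a) and (b). The left side of (c) is at most $2\|X-Y\|_1/\|X\|_1$. ∎

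Write $\Delta\sigma^t=\sigma^{t+1}-\sigma^t$. Parts (a) and (c) give $\|\Delta\sigma_i\|^2\le C(\rho_i'-\rho_i)/\rho_i'$ whenever $\rho_i'>0$. Each $\rho_i$ either converges or tends to infinity. So any run of RTRM+ with bounded weights satisfies
$$\rho^t=O(\sqrt t),\quad \rho^{t+1}-\rho^t\to0,\quad \Delta\sigma^t\to0,\quad \sum_{s<t}\|\Delta\sigma^s\|^2\le C(1+\rho^t).\tag{1}$$

The *energy* of player $i$ relative to a strategy $\hat\sigma_i$ is
$$E_i=\|\hat\sigma_i\|\rho_i-\langle R_i,\hat\sigma_i\rangle=\frac{\|\hat\sigma_i\|\rho_i}2\left\|\frac{\sigma_i}{\|\sigma_i\|}-\frac{\hat\sigma_i}{\|\hat\sigma_i\|}\right\|^2.\tag{2}$$
It equals $\rho_i\|\sigma_i-\hat\sigma_i\|^2$ up to factors that depend only on the number of actions.

### 3.3 Reward Transformation Framework

The framework divides time into *epochs* $I_n=\{t_n,\dots,t_{n+1}-1\}$ of finite length $T_n$. Within an epoch, the weight and the reference $\pi_n$ are fixed. An epoch corresponds to one strongly convex-concave problem of Ren et al. In the *standard scheme*, the reference is the first iterate of the epoch: $\pi_n=\sigma^{t_n}$.

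## 4 Convergence Analysis in the RT Framework

In this section we give two results that do not depend on how the adaptive choices are made.

### 4.1 Non-Convergence of RTRMs with Recent References

Consider rock-paper-scissors with an extra action that loses to the other three:
$$U_0=\begin{pmatrix}0&-1&1&1\\1&0&-1&1/4\\-1&1&0&1/4\\-1&-1/4&-1/4&0\end{pmatrix}.$$

**Theorem 2 (Lower Bound for Every Adaptive Rule).** *Run RTRM, RTRM+, or RTDRM with $\alpha>1$ on $U_0$, with simultaneous updates. There is $c>0$, depending only on $\alpha$, such that $\epsilon(\sigma^t)\ge1/2$ for all $t\ge1$ in each of these cases:*

*(i) $\mu_tk_t\le c$ for all $t$;*

*(ii) $\mu_tk_t^2\le c\sqrt t$ for all $t$, and the algorithm is RTRM+ or RTDRM with $\beta\le0$.*

Case (ii) covers the setting $(\alpha,\beta)=(2,0)$ chosen by Ren et al. The proof is in Appendix A.

The exponent has a geometric explanation. Play moves around a circle in steps of length about $1/\rho$, and each step adds about $1/\rho^2$ to the squared radius. A reference of age $k$ lies on nearly the same circle, so its pull is almost tangential. It removes only about $\mu k^2/\rho^3$ per step. The pull therefore wins only if $\mu k^2$ is at least of order $\rho$, and $\rho$ grows like $\sqrt t$ while play cycles.

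**Corollary 3.** *Use simultaneous updates.*

*(a) For any $\mu,K>0$, there is a multiple of $U_0$ on which RTRM+ has $\inf_t\epsilon(\sigma^t)>0$ under every rule with $\mu_t\le\mu$ and $k_t\le Kt^{1/4}$.*

*(b) For any parameters $\mu,T$, Algorithm 1 of Ren et al. has $\inf_t\epsilon(\sigma^t)>0$ on a multiple of $U_0$. This holds with RM, RM+, or DRM with $\alpha>1$.*

*Proof.* Scaling the game by $L$ is equivalent to dividing the weights by $L$. For (a), take $L\ge\mu K^2/c$. The algorithm in (b) uses weights at most $2\mu$. It replaces the reference no later than the first check after $2T$ iterations, and checks are at most $T$ iterations apart. Thus $k_t\le3T$, and $L\ge6\mu T/c$ suffices. ∎

The experiments of Ren et al. use alternation and tune $(\mu,T)$ for each game, so they are consistent with this corollary.

### 4.2 Last-Iterate Convergence of RTRM+ with Long Epochs

A growth condition on the epochs can replace the assumption of exact solutions.

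**Theorem 4 (Convergence with Long Epochs).** *Run RTRM+ in the standard scheme on any matrix game, with simultaneous or alternating updates. Suppose that the epoch weights lie in a fixed interval $[\mu_-,\mu_+]$ with $\mu_->0$, and that $T_n/\sqrt{t_n}\to\infty$. Then $\epsilon(\sigma^t)\to0$.*

The proof is in Appendix B. The effective step size is at least of order $1/\sqrt t$, so each epoch solves its problem with vanishing error.

## 5 Adaptive RT Framework

Between $t^{1/4}$ and $t^{1/2}$, the outcome depends on the rule. We first give a choice of references that succeeds as soon as ages beyond $t^{1/4}$ are allowed. We then show that the adaptive weight of Ren et al. fails throughout this range.

### 5.1 Adaptive Reference Strategy

Let $K(t)\ge2$ be a cap on the age, with $K(t)/t^{1/4}\to\infty$. We may assume that $K(t)$ is nondecreasing and $K(t)/t$ is nonincreasing. Otherwise, replace it by $\inf_sK(s)\max\{1,t/s\}$, which is no larger and satisfies the same growth condition.

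The rule picks references that represent the preceding epoch in a balanced way. An auxiliary point $u_n$ records the imbalance, as in approachability (Blackwell, 1956) and herding (Welling, 2009).

> **Balanced RTRM+.** Input: a weight $\mu>0$ and a cap $K$. Set $\pi_1=u_1=\sigma^1$. For $n=1,2,\dots$:
>
> 1. Set $T_n=\min\{\lfloor K(t_n)/2\rfloor,\ \lceil(1+\rho^{t_n})^{2/3}\rceil\}$.
> 2. Run $T_n$ iterations of RTRM+ with weight $\mu$ and reference $\pi_n$. Let $\bar\sigma_n$ be the mean of $\sigma^t$ over $t\in I_n$.
> 3. Let $\pi_{n+1}$ be an iterate $\sigma^t$, $t\in I_n$, nearest to $(2u_n+\bar\sigma_n)/3$.
> 4. Let $u_{n+1}$ be the projection of $u_n+(\bar\sigma_n-\pi_{n+1})/4$ onto $\Sigma$.

The lengths $T_n$ are nondecreasing, so $k_t\le2T_n\le K(t)$. The rule stores one epoch of iterates and uses their mean only to select references. Define
$$G_n=\sum_{t\in I_n}\left(\|\sigma^t-\pi_n\|^2+\|\sigma^t-\pi_{n+1}\|^2\right).$$

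**Lemma 5.** *For any $\sigma^*\in\Sigma$, let $\Psi_n=\|\pi_n-\sigma^*\|^2+4\|u_n-\sigma^*\|^2\in[0,20]$. Then*
$$2\sum_{t\in I_n}\langle\sigma^t-\pi_n,\sigma^t-\sigma^*\rangle\ge\tfrac14G_n+T_n(\Psi_{n+1}-\Psi_n).$$

*Proof.* Write $\mathbb E$ for the mean over the epoch. Put $V(\sigma)=\|\sigma-\sigma^*\|^2$ and $g=\bar\sigma_n-\pi_{n+1}$. Let $D=\mathbb E\|\sigma^t-\pi_n\|^2$ and $D_0=\mathbb E\|\sigma^t-\bar\sigma_n\|^2\le D$.

Step 3 minimizes $\|\sigma-u_n\|^2+\frac12\|\sigma-\bar\sigma_n\|^2$ over the epoch. Comparing the minimum with the mean gives
$$\mathbb EV(\sigma^t)-V(\pi_{n+1})\ge\tfrac12\|g\|^2-\tfrac12D_0+2\langle g,u_n-\sigma^*\rangle .$$
Step 4 gives
$$2\langle g,u_n-\sigma^*\rangle\ge4V(u_{n+1})-4V(u_n)-\tfrac14\|g\|^2.$$
Therefore
$$2\,\mathbb E\langle\sigma^t-\pi_n,\sigma^t-\sigma^*\rangle=D+\mathbb EV(\sigma^t)-V(\pi_n)\ge D-\tfrac12D_0+\tfrac14\|g\|^2+\Psi_{n+1}-\Psi_n .$$
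Finally, $D-\frac12D_0\ge\frac14(D+D_0)$ and $G_n=T_n(D+D_0+\|g\|^2)$. ∎

**Theorem 6 (Convergence above the Exponent 1/4).** *Let $\mu>0$, and let $K\ge2$ satisfy $K(t)/t^{1/4}\to\infty$. On every matrix game, with simultaneous or alternating updates, Balanced RTRM+ satisfies*
$$\sup_t\rho^t<\infty\qquad\text{and}\qquad\sum_{t\ge1}\epsilon(\sigma^t)^2<\infty .$$
*In particular, $\epsilon(\sigma^t)\to0$ and $\min_{s\le t}\epsilon(\sigma^s)=o(t^{-1/2})$.*

The proof is in Appendix C. Together with Corollary 3(a), this shows that $1/4$ is the exact exponent for a game-independent cap under simultaneous updates. On each fixed game the epoch length eventually stops growing, at a value that depends on the game.

### 5.2 Adaptive Reward Transformation Weight

Section 5.2 of Ren et al. gives epoch $n$ the weight $w_n\mu$, where
$$w_n=\begin{cases}w_+,&\epsilon(\pi_n)<\epsilon(\pi_{n-1}),\\ w_-,&\text{otherwise,}\end{cases}\tag{3}$$
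and suggests $w_+=2$, $w_-=1/2$. We allow any $w_+>w_->0$ and any $w_1\in[w_-,w_+]$. Their Algorithm 1 uses a variant based on the lowest exploitability so far, which Corollary 3 covers.

**Theorem 7 (Lower Bound for the Adaptive Weight).** *There is $\kappa>0$, depending only on $w_\pm$, with the following property. Let $\mu>0$, and let $2\le T_1\le T_2\le\cdots$ be a schedule with $\limsup_nT_n/\sqrt{t_n}<\kappa$. Then there is a $3\times3$ game with a unique NE on which RTRM+, in the standard scheme with weights (3), has $\inf_t\epsilon(\sigma^t)>0$. This holds for both simultaneous and alternating updates.*

The proof is in Appendix D. The RT term resists motion, so it removes energy while play moves away from the equilibrium and adds energy while play approaches it. With a constant weight, these effects cancel to first order over a cycle. In our game, rule (3) makes the second effect larger, and each cycle gains energy.

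For example, take $T_n=\lceil2n^p\rceil$ with $p\ge0$. By Theorems 4 and 7, rule (3) converges in every matrix game if $p>1$ and fails in some matrix game if $p<1$.

## 6 Conclusion and Future Work

We identified two thresholds for RTRM+ in matrix games. With simultaneous updates and bounded weights, a game-independent cap of order $t^{1/4}$ on the age of the reference rules out a convergence guarantee, and any faster-growing cap permits one. The weight rule (3) instead has the exponent $1/2$, under either update order.

Several questions remain. Our lower bound for arbitrary rules uses simultaneous updates, and the best exponent under alternation may be smaller. We have not settled the standard scheme with a constant weight and $T_n\approx n^p$ for $1/3<p\le1$. Our positive results are proved only for RM+ in matrix games, and they do not give a linear rate.

## Appendix A. Proof of Theorem 2

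Since $U_0$ is skew-symmetric, the two players have the same regrets $R^t$ and the same strategy $x^t$. Let $\Gamma_t=\prod_{s<t}a_s$. For all three algorithms, $\Gamma:=\inf_t\Gamma_t>0$. Constants in this appendix depend only on $\Gamma$.

Put $\tilde R^t=R^t/\Gamma_t$ and $\theta^t=[\tilde R^t]_+$. In this appendix, $\rho^t=\|\theta^t\|$ and $S^t=\|\theta^t\|_1$. Then $\theta^{t+1}=[\tilde R^t+r^t/\Gamma_t]_+$. As in Lemma 1, $\langle\theta,\theta'\rangle\ge\rho^2$, so
$$\|\theta'-\theta\|\le\|r\|/\Gamma,\qquad \rho'^2\ge\rho^2+\|\theta'-\theta\|^2.\tag{4}$$
The first step gives $\theta^2=(\frac14,\frac1{16},\frac1{16},0)$ and $x^2=(\frac23,\frac16,\frac16,0)$. Hence $\rho^t\ge1/4$ for $t\ge2$.

**An invariant region.** Let $d^t=\mu_t(x^t-x^{t-k_t})$. We show that, for a small constant $c_0$, as long as
$$\mu_t\min\{k_t,\ k_t^2/\rho^t\}\le c_0\qquad(t\ge2),\tag{5}$$
we have
$$\|d^t\|\le\tfrac1{100},\qquad x_4^{t+1}=0,\qquad\|x^{t+1}\|^2\ge\tfrac12.\tag{6}$$

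This holds at $t=1$. Suppose it holds before time $t\ge2$, and drop the index $t$. If $k=0$, we may take $\mu=0$.

Earlier regrets are bounded, so $\|\theta-\theta^{t-k}\|\le Ck$. It follows that
$$\ell:=\|x-x^{t-k}\|\le C\min\{1,k/\rho\}.$$
For $t-k\ge2$ this is Lemma 1(c). For $t-k=1$ it holds because $\rho\le Ck$. Condition (5) now gives
$$\mu\le Cc_0\rho,\qquad\mu\ell\le Cc_0,\qquad\mu\ell^2\le Cc_0/\rho.\tag{7}$$

For small $c_0$ we get $\|d\|\le1/100$. Since $x^\top U_0x=0$, each $r_a$ is within $1/50$ of $(U_0x)_a$. In particular $r_4<0$, so $x_4'=0$.

If another coordinate of $x'$ vanishes, then $\|x'\|^2\ge1/2$. Assume therefore that the first three are positive, and let $x^*=(\frac13,\frac13,\frac13,0)$. Then
$$S'\le S+\Gamma_t^{-1}\sum_{a\le3}r_a=S+3\Gamma_t^{-1}\langle d,x-x^*\rangle .$$
Put $g=\|x\|^2-\frac12\ge0$. If $t-k\ge2$, the induction hypothesis gives
$$2\langle x-x^{t-k},x-x^*\rangle=\ell^2+\|x\|^2-\|x^{t-k}\|^2\le\ell^2+g .$$
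If $t-k=1$, then $\ell\ge1/4$, and the left side is at most $8\ell^2$.

By (7), $S'\le S+Cc_0(\rho g+1/\rho)$. As $1/4\le\rho\le S\le2\rho$, this implies $S'^2\le S^2+Cc_0(S^2g+1)$. Using $\rho^2-S^2/2=S^2g$ and (4), we obtain
$$\rho'^2-\tfrac12S'^2\ge\|\theta'-\theta\|^2+(1-Cc_0)S^2g-Cc_0.\tag{8}$$

If $x$ is pure, then $S^2g\ge1/32$. Otherwise, consider the sum of $(U_0x)_a^2$ over the support of $x$. It equals $\|x\|^2$ for support size two and $3\|x\|^2-1$ for support size three, so it is at least $1/2$. On the support, $\theta_a'-\theta_a=r_a/\Gamma_t$. Hence $\|\theta'-\theta\|\ge1/2$.

In both cases the right side of (8) is positive for small $c_0$. Since $\|x'\|=\rho'/S'$, this proves (6).

**Exploitability.** For $t\ge2$, the first three entries of $U_0x^t$ sum to zero, and their squares sum to at least $1/2$. The largest is therefore at least $1/\sqrt{12}>0.28$. Thus $\epsilon(\sigma^t)=2\max_a(U_0x^t)_a>1/2$. Also $\epsilon(\sigma^1)=1/2$. This proves case (i).

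**Growth of the regrets.** In case (ii), $b_t\le1/2\le a_t$. While (6) holds, the entries of $r^t$ are at most $2$ in absolute value. Hence $\tilde R^t\ge-2/\Gamma$ and $\tilde R^{t+1}\ge\tilde R^t+r^t/\Gamma_t$ coordinatewise.

Consider $J=\lceil8(1+2/\Gamma)\rceil$ steps starting at a time $s\ge2$, and choose $a$ with $(U_0x^s)_a\ge0.28$. Suppose $\theta$ stays within a small absolute constant $\delta$ of $\theta^s$ during these steps. By Lemma 1(c), $r_a\ge1/8$ throughout. Then $\theta_a$ increases by at least $J/8-2/\Gamma\ge1$, a contradiction.

By (4) and the Cauchy–Schwarz inequality, $\rho^2$ thus grows by at least $\delta^2/J$ in every $J$ steps. So $\rho^t\ge c_1\sqrt t$ for some $c_1\in(0,1]$, provided (6) holds before time $t$. With $c=c_0c_1$, the hypothesis in (ii) implies (5) at time $t$, and the induction continues. ∎

## Appendix B. Proof of Theorem 4

If $\rho^t=0$ for all $t$, the iterates are uniform and form an NE. Otherwise, take $n$ so large that each $\rho_i$ is either already positive or zero forever.

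Let $\hat\sigma^n$ be the saddle point of the regularized problem of epoch $n$, and let $E_i$ be the energy (2) relative to it. Put
$$d_i=\|\sigma_i^t-\hat\sigma_i^n\|,\qquad\chi=(\sigma_1^t-\hat\sigma_1^n)^\top U(\sigma_2^t-\hat\sigma_2^n).$$
The optimality conditions for $\hat\sigma^n$ give $\langle r_1,\hat\sigma_1^n\rangle\ge\mu_-d_1^2-\chi$ and $\langle r_2,\hat\sigma_2^n\rangle\ge\mu_-d_2^2+\chi-C\|\Delta\sigma^t\|$. The last term accounts for alternation. By $R'\ge R+r$ and (1),
$$E_1'\le E_1-\mu_-d_1^2+\chi+o(1),\qquad E_2'\le E_2-\mu_-d_2^2-\chi+o(1).\tag{9}$$
Here $o(1)$ is uniform over the epoch as $n\to\infty$.

We use the following fact, which follows by dividing by $\varrho^t$ and iterating. Suppose $X^t\ge0$ and $X^{t+1}\le X^t-\gamma X^t/\varrho^t+F$ for $s\le t<s'$, where $F\ge0$ and $\varrho^t\ge\gamma>0$ is nondecreasing. Then
$$\frac{X^{s'}}{\varrho^{s'}}\le\frac F\gamma+\frac{X^s}{\varrho^s}\exp\Big(-\gamma\sum_{s\le t<s'}\frac1{\varrho^t}\Big).\tag{10}$$
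By (1) and the hypothesis on $T_n$, the sum of $1/\rho^t$ over either half of epoch $n$ tends to infinity.

**Each epoch is solved with vanishing error.** Add the inequalities in (9) and apply (10) with $X=E_1+E_2$ and $\varrho=\rho$. This shows that $(E_1+E_2)/\rho=o(1)$ on the second half of the epoch. The player with the larger regret norm satisfies $d_i^2\le C(E_1+E_2)/\rho$. Hence $\chi=o(1)$ on the second half.

Now apply (10) there to each player, with $X=E_i$ and $\varrho=\rho_i$. If $\rho_i$ is zero forever, that player's strategy is constant, and (9) gives $d_i=o(1)$ directly. We conclude that
$$\|\pi_{n+1}-\hat\sigma^n\|\to0.\tag{11}$$

**The references approach equilibrium.** Write $\operatorname{dist}$ for the distance to $\Sigma^*$. The optimality conditions give the usual proximal inequalities (Rockafellar, 1976):
$$\operatorname{dist}(\hat\sigma^n)^2+\|\hat\sigma^n-\pi_n\|^2\le\operatorname{dist}(\pi_n)^2,\qquad\epsilon(\hat\sigma^n)\le2\mu_+\|\hat\sigma^n-\pi_n\|.$$
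With the error bound, they imply $\operatorname{dist}(\hat\sigma^n)\le\zeta\operatorname{dist}(\pi_n)$ for a fixed $\zeta<1$. By (11), $\operatorname{dist}(\pi_n)\to0$. Hence $\|\hat\sigma^n-\pi_n\|\to0$ as well.

**All iterates approach equilibrium.** Each epoch now starts with $d_1,d_2=o(1)$. Repeat the two applications of (10), starting from time $t_n$. The first gives $\chi=o(1)$ throughout the epoch, and the second gives $d_1,d_2=o(1)$ throughout the epoch. Since $\epsilon(\hat\sigma^n)\to0$, the theorem follows. ∎

## Appendix C. Proof of Theorem 6

We first control one regret coordinate whose increments are nearly constant.

**Lemma 8.** *Let $I,I'$ be consecutive integer intervals with $|I|=T\ge4$ and $|I'|\le LT$. Suppose $y^t\ge0$ and $y^{t+1}=[y^t+b+e^t]_+$ on $I\cup I'$. For any real $\bar y$, put*
$$Y=\sum_{I\cup I'}(e^t)^2+T^{-2}\sum_I(y^t-\bar y)^2 .$$
*Then $\sum_{I'}(b+e^t)(y^{t+1}-y^t)\le(800L+2)Y$.*

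*Proof.* Each summand lies between $(y^{t+1}-y^t)^2$ and $(b+e^t)^2$. The upper bound proves the claim if $Tb^2\le400Y$, so assume otherwise.

Choose $s_1$ among the first $\lceil T/3\rceil$ points of $I$ and $s_2$ among the last $\lceil T/3\rceil$, with $|y^{s_j}-\bar y|\le\sqrt{3TY}$. Then $s_2-s_1\ge T/4$. The sum of $b+e^t$ over $s_1\le t<s_2$ has the sign of $b$. Its absolute value is at least
$$|b|T/4-\sqrt{TY}>4\sqrt{TY}\ge|y^{s_2}-y^{s_1}|.$$
But $y^{s_2}-y^{s_1}$ is at least this sum, with equality unless $y$ reaches zero. Hence $b<0$ and $y^s=0$ for some $s\in I$.

Let $X$ be the sum of $(b+e^t)(y^{t+1}-y^t)$ from $s$ to the end of $I'$. The terms containing $b$ telescope to a nonpositive number. The remaining terms total at most $\sqrt{YX}$ by the Cauchy–Schwarz inequality. Thus $X\le Y$. ∎

**Regret bounds movement.** Fix $\sigma^*\in\Sigma^*$. For simultaneous updates and $t\in I_n$, the equilibrium conditions give
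$$\langle r^t,\sigma^*\rangle\ge\mu\langle\sigma^t-\pi_n,\sigma^t-\sigma^*\rangle.$$
Alternation adds $\langle U\sigma_2^t,\Delta\sigma_1^t\rangle$ to the right side. Since $\langle v_1^t,\Delta\sigma_1^t\rangle\ge0$ by Lemma 1(b), this term is at least
$$-\mu\|\sigma^t-\pi_n\|\,\|\Delta\sigma^t\|\ge-\tfrac\mu{16}\|\sigma^t-\pi_n\|^2-4\mu\|\Delta\sigma^t\|^2 .$$

We have $\sum_{s<t}\langle r^s,\sigma^*\rangle\le\langle R^t,\sigma^*\rangle\le\rho^t$. Because $T_n$ is nondecreasing, $\sum_{n\le N}T_n(\Psi_{n+1}-\Psi_n)\ge-20T_N$. Define
$$Z_n=G_{n-1}+G_n+\sum_{t\in I_{n-1}\cup I_n}\|\Delta\sigma^t\|^2 .$$
Lemma 5, (1) and $T_N\le2+\rho^{t_N}$ now give
$$\sum_{2\le n\le N}Z_n\le C(1+\rho^{t_{N+1}}).\tag{12}$$

**Movement bounds regret.** Suppose that $\rho^t\to\infty$. Since $\rho^t=O(\sqrt t)$ and $K(t)/t^{1/4}\to\infty$, the definition of $T_n$ gives
$$T_n\to\infty,\qquad\rho^{t_n}/T_n^2\to0.\tag{13}$$
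We also have $T_n\le CT_{n-1}$. Indeed, $K(t)/t$ is nonincreasing, and one epoch increases $t$ and $1+\rho$ by at most constant factors.

Consider a player with $\rho_i^t\to\infty$. Put $\varrho=\rho_i^{t_{n-1}}$ and $\delta_n=\rho_i^{t_{n+1}}-\rho_i^{t_n}$. Let $b$ be this player's immediate regret vector at the profile $\pi_n$ in the untransformed game. On $I_{n-1}\cup I_n$ we can write $r_i^t=b+e^t$ with $\sum\|e^t\|^2\le CZ_n$.

Let $\bar R$ be the vector of norm $\varrho$ in the direction of player $i$'s part of $\pi_n$. For $t\in I_{n-1}$,
$$\|R_i^t-\bar R\|\le C\varrho\|\sigma^t-\pi_n\|+\delta_{n-1}.$$
Apply Lemma 8 to each coordinate, and use Lemma 1(b) and $\delta_{n-1}\le CT_{n-1}$. This gives
$$\varrho\,\delta_n\le\sum_{t\in I_n}\langle r_i^t,R_i^{t+1}-R_i^t\rangle\le C\Big(1+\frac{\varrho^2}{T_{n-1}^2}\Big)Z_n+C\delta_{n-1}.$$
By (13), $\delta_n\le o(1)(Z_n+\delta_{n-1})$. Summing and using (12) yields $\rho_i^{t_N}=o(\rho^{t_N})$.

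The same conclusion is immediate for a player whose norm is bounded. Adding over both players gives $\rho^{t_N}=o(\rho^{t_N})$, a contradiction. Hence $\rho^t$ is bounded.

**Exploitability.** By Lemma 1(a), for $t\in I_n$,
$$\epsilon(\sigma^t)\le\sum_i\|R_i^{t+1}-R_i^t\|+C\|\sigma^t-\pi_n\|+C\|\Delta\sigma^t\|.$$
All terms are square-summable by Lemma 1(a) and (12). ∎

## Appendix D. Proof of Theorem 7

By scaling, assume $\mu=1$. The game is
$$U=\begin{pmatrix}19\nu/40&-\nu/40&M\\-19\nu/40&\nu/40&M\\-M&-M&0\end{pmatrix},$$
where $\nu>0$ is small and $M$ is large. Both third actions are strictly dominated.

On the remaining block, write $x=(p,1-p)$ and $y=(q,1-q)$. Put $P=p-\frac12$, $Q=q-\frac1{20}$ and $V=P^2+Q^2$. The payoff is $\nu PQ$, the unique NE $\sigma^*=(x^*,y^*)$ has $P=Q=0$, and
$$\epsilon=\nu\left(\tfrac12|Q|+\max\{\tfrac1{20}P,\,-\tfrac{19}{20}P\}\right).$$

### D.1 The Limiting Flow

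Let $h_1(p)=\|x^*\|-\langle x,x^*\rangle/\|x\|$, and define $h_2(q)$ in the same way from $y$ and $y^*$. Differentiation gives $h_1'=P/\|x\|^3$ and $h_2'=Q/\|y\|^3$. Hence, for $\lambda\in[0.3,0.7]$, the function $H_\lambda=\lambda h_1+(1-\lambda)h_2$ is conserved by the vector field
$$F_\lambda=\left(\frac{\|x\|^3Q}\lambda,\ -\frac{\|y\|^3P}{1-\lambda}\right).$$
Along an orbit, let $w=w_+$ where $\epsilon$ decreases, and $w=w_-$ elsewhere.

**Lemma 9.** *There are $\eta\in(0,1/4)$ and $W>0$, depending only on $w_\pm$, such that the following holds for all $\lambda\in[0.3,0.7]$. First, $H_\lambda(\frac12,\frac12)>3\eta$. Second, each level set of $H_\lambda$ with value in $[\eta,2\eta]$ is a periodic orbit in the open unit square. On this orbit, the derivative of $\epsilon$ has four jumps and four simple zeros and is otherwise continuous and nonzero, and $\oint w\,dV\le-W$.*

*Proof.* Rescale the orbit of level $e$ by $1/\sqrt e$. As $e\to0$, it converges smoothly, and uniformly in $\lambda$, to an ellipse $(P,Q)=(A\cos\phi,B\sin\phi)$ with
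$$\frac{B^2}{A^2}=\frac\lambda{1-\lambda}\cdot\frac{\|y^*\|^3}{\|x^*\|^3}\ge\frac37(1.81)^{3/2}>1 .$$
On the ellipse, $V=A^2+(B^2-A^2)\sin^2\phi$ and $\epsilon/\nu=a|\cos\phi|+b|\sin\phi|$. Here $b=B/2$, while $a$ equals $a_1=A/20$ for $P>0$ and $a_2=19A/20$ for $P<0$.

In each quadrant, $\epsilon$ rises to a nondegenerate maximum at $\sin^2\phi=b^2/(a^2+b^2)$. It then falls until the next axis, and its one-sided derivatives at the axes are nonzero.

Each half-plane $P>0$ and $P<0$ contains two falling arcs. One ends at $\sin^2\phi=1$ and the other at $\sin^2\phi=0$. Together they change $\sin^2\phi$ by $(a^2-b^2)/(a^2+b^2)$. Since $\oint dV=0$, adding the two half-planes gives
$$\oint w\,dV=(w_+-w_-)(B^2-A^2)\,\frac{2(a_1^2a_2^2-b^4)}{(a_1^2+b^2)(a_2^2+b^2)}.$$
This is negative because $a_1a_2=19A^2/400<b^2$. These properties persist for all small levels, uniformly in $\lambda$. ∎

Fix $\nu=W/12$, and let $\kappa$ be small. Choose $M\ge1/\kappa$ so large that $T_n\le\kappa\sqrt{M^2+t_n}$ for every $n$. All implied constants below depend only on $w_\pm$.

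### D.2 The Regret Norms

Under either update order, the first step gives $R_i^2=(M/3+O(1),\,M/3+O(1),\,0)$. From then on the third actions have negative immediate regret and are never played. We may therefore discard those coordinates.

Since $T_1\le2\kappa M$, throughout $2\le t\le t_2$ we have
$$(p,q)=(\tfrac12,\tfrac12)+O(\kappa),\qquad\rho_i=\tfrac{\sqrt2}3M(1+O(\kappa)).$$

Let $\lambda=\rho_1/\rho$ and $H=H_\lambda(p,q)$. We prove by induction that at every time $t_n$ with $n\ge2$,
$$\text{(I)}\ \ \rho\ge\gamma\sqrt{M^2+t_n},\qquad\text{(II)}\ \ \lambda\in[0.3,0.7],\qquad\text{(III)}\ \ H\ge\eta .$$
Here $\gamma^2=\min\{1/4,\epsilon_0^2/8\}$, and $\epsilon_0>0$ is a lower bound on exploitability under (II) and (III). All three statements hold at $t_2$.

In an epoch that starts with (I)–(III), we have $T_n/\rho_i=O(\kappa)$. Thus $\sigma^t-\pi_n=O(\kappa)$ throughout the epoch.

**Property (I).** The two players' largest immediate regrets sum to at least $\epsilon_0-O(\kappa)\ge\epsilon_0/2$. By Lemma 1(a), $\rho_1^2+\rho_2^2$ grows by at least $\epsilon_0^2/8$ per step. It exceeds $M^2/3$ at time $t_2$, so (I) persists.

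**Property (II).** With two actions, every step satisfies
$$\rho_i'-\rho_i\le\langle v_i,\Delta\sigma_i\rangle\le2(\rho_i'-\rho_i).\tag{14}$$
The upper bound follows from Lemma 1(b). For the lower bound, a clipped step has $\|R_i'\|_1=\rho_i'$. An unclipped step has equality in Lemma 1(b), and $\|R_i'\|_1\le\sqrt2\rho_i'\le\rho_i+\rho_i'$.

Let $J_i$ be the sum of $\langle v_i,\Delta\sigma_i\rangle$ from time $t_2$ to the end of the current epoch. The payoff terms in $J_1-J_2$ telescope to the change in $\nu PQ$. The remaining terms in epoch $n$, including the RT terms, are bounded in absolute value by
$$CT_n\sum_{t\in I_n}\|\Delta\sigma^t\|^2\le C\kappa\,(\rho^{t_{n+1}}-\rho^{t_n}).$$
Hence $|J_1-J_2|=O(\kappa\rho)$. By (14) and the initial values, each $\rho_i$ is at most twice the other, up to $O(\kappa\rho)$. So $\lambda\in[\frac13-O(\kappa),\frac23+O(\kappa)]$, which gives (II).

### D.3 The Energy over One Cycle

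It remains to maintain (III). Define
$$\Phi=\rho\,(H-2\eta)=\sum_i(\|\sigma_i^*\|-2\eta)\rho_i-\langle R,\sigma^*\rangle ,$$
and let $\Phi_n$ be its value at $t_n$. Then $\Phi_2>0$. For a large constant $L$, one step changes $\Phi$ by at most $L$. Thus $\Phi_n\ge0$ implies $\Phi_{n+1}\ge-LT_{n+1}$.

Suppose now that $-LT_n\le\Phi_n<0$. Then $H=2\eta-O(\kappa)$. Fix $\lambda_0$ and $\rho_0$ at their values at $t_n$, and assign duration $\nu/\rho_0$ to each step. Epoch $j$ then has duration $\tau_j=\nu T_j/\rho_0$. Follow the run until the first epoch boundary $t_{n'}$ at which one period of the orbit through $\pi_n$ has elapsed.

**The run follows the orbit.** In $O(\rho_0)$ steps, each $\rho_i$ changes by $O(1)$, by Lemma 1(a). An unclipped step in epoch $j$ satisfies
$$p'-p=\frac{\|x\|^2}{\|R_1'\|_1}\left(\nu Q-2w_j(p-p^{t_j})\right),$$
and there is a corresponding formula for $q$. Under either update order, therefore,
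$$(p',q')-(p,q)=\frac\nu{\rho_0}\left(F_{\lambda_0}(p,q)+O(\kappa)\right).\tag{15}$$
By the discrete Gronwall inequality, the run stays within $O(\kappa)$ of the solution on the periodic orbit. In particular, no clipping occurs and $H\ge2\eta-O(\kappa)\ge\eta$. So (I)–(III) persist from epoch to epoch until $t_{n'}$, and each $\tau_j$ is $O(\kappa)$.

**The weights follow the orbit.** By (15), the displacement in epoch $j$ is $\tau_j(F_{\lambda_0}+O(\kappa))$. Hence the weight chosen by (3) agrees with $w$ in Lemma 9, except possibly in the first epoch and within $O(\kappa)$ of the eight exceptional points. Write $\dot V_j$ for $\nabla V\cdot F_{\lambda_0}$ at $\pi_j$. Comparing a Riemann sum with its integral gives
$$\sum_{n\le j<n'}w_j\tau_j\dot V_j\le-W+O(\kappa).\tag{16}$$

**The energy balance.** Without clipping, one step changes $\langle R,\sigma^*\rangle$ by exactly
$$w_j\langle\sigma^t-\pi_j,\sigma^t-\sigma^*\rangle,$$
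plus $\nu Q(p'-p)$ under alternation. By (15), the total variation of $p$ over the cycle is at most $2+O(\kappa)$. The alternation terms therefore total at most $3\nu$. Again by (15),
$$\sum_{t\in I_j}\langle\sigma^t-\pi_j,\sigma^t-\sigma^*\rangle=\frac{T_j-1}2\,\tau_j\left(\dot V_j+O(\kappa)\right).$$

The first sum in the definition of $\Phi$ is nondecreasing, since $2\eta<1/\sqrt2\le\|\sigma_i^*\|$. Replacing each factor $T_j-1$ by $T_n-1$ costs at most $C(T_{n'}-T_n)$, where $C$ does not depend on $L$. Take $L\ge C$. Then (16) yields
$$\Phi_{n'}-\Phi_n\ge\frac{T_n-1}2\big(W-O(\kappa)\big)-3\nu-L(T_{n'}-T_n)\ge-L(T_{n'}-T_n).$$
The last step uses $T_n\ge2$ and $\nu=W/12$. Thus $\Phi_{n'}\ge-LT_{n'}$.

Starting from any boundary with $\Phi_n\ge-LT_n$, the run therefore reaches another such boundary after one epoch or one cycle, and (I)–(III) hold in between. They consequently hold forever, and $\epsilon(\sigma^t)\ge\epsilon_0/2$ for all $t\ge t_2$. None of the finitely many earlier iterates is an equilibrium. ∎
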